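# A short proof of the corrected null limit theorem for testing homogeneity of high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Lin, Guo and Yin (2020) test the equality of $K$ covariance matrices using weighted squared Frobenius distances plus a screening term. We give a short, self-contained proof of asymptotic normality under the null hypothesis, for independent component populations with bounded fourth moments and dimension proportional to the sample sizes. The printed theorem is false without further assumptions. We replace its spectral condition by $\mathrm{tr}\Sigma^4=o\{(\mathrm{tr}\Sigma^2)^2\}$, which we show to be necessary for Gaussian populations. The version centered by population quantities also uses a Lindeberg condition, which holds for components with a fixed law and cannot simply be omitted. The main step writes each martingale increment as a quadratic form and discards its diagonal. The screening term is treated directly, using the original $(8+\epsilon)$th moment and nondegeneracy condition but not the other two conditions originally imposed on it.

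**Key words and phrases:** Asymptotic normality, high-dimensional covariance matrix, homogeneity test, martingale, quadratic form.

## 1. Introduction

When the dimension is comparable to the sample sizes, covariance matrices are often compared through the Frobenius distances between their sample versions. Schott (2007) studied such a test for Gaussian populations. Li and Chen (2012) treated two non-Gaussian populations by a U-statistic and a martingale argument, assuming eight moments and, under the null, $\mathrm{tr}\Sigma^4=o\{(\mathrm{tr}\Sigma^2)^2\}$. Zhang, Wang and Zhu (2022) worked with centered outer products, under a moment condition of order eight in the data, and showed that non-normal limits can occur. For sparse differences, Cai, Liu and Xia (2013) used the largest standardized entry.

Zheng et al. (2020) joined the two kinds of statistic for $K$ groups, following the power enhancement idea of Fan, Liao and Yao (2015). Their main result, Theorem 1, asserts asymptotic normality under the null, with only four moments for the Frobenius part. They describe its derivation as based on random-matrix theory. We prove this theorem, with the corrections that it requires. The contributions are as follows.

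(i) The central limit step takes a few lines, for all $K$ at once. Each martingale increment is a quadratic form in the newest observation. Its diagonal is negligible, and the rest has a conditional fourth moment as soon as the data have four moments. A single first-moment estimate then verifies both hypotheses of the martingale central limit theorem. The studentized Frobenius statistic needs no truncation, no joint limit theorem for traces, and no computation of the variance of a conditional variance.

(ii) The screening term is handled by a union bound. The extreme value theorem of Cai, Liu and Xia (2013) is not used, and of their conditions (C1), (C2\*) and (C3), only (C2\*) is kept.

(iii) We show that the printed hypotheses do not suffice. For Gaussian populations, the normal limits hold exactly under the trace condition of Li and Chen, so no weaker condition on $\Sigma$ is possible. A second counterexample shows that the population centering needs some control of the tails.

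The martingale treatment of degenerate U-statistics is classical (Hall, 1984), as is the splitting of a quadratic form into diagonal and off-diagonal parts. The closest use of that splitting known to us is by Hansen, Ploberger and Tong (2026), for the one-sample hypothesis $\Sigma=I$ with $4+\eta$ moments. Here it is applied only to the newest observation, in its latent coordinates. The supplement of Zheng et al. (2020) was not available to us, so we make no line-by-line comparison with their proof.

Section 2 defines the statistic and states the results, and Section 3 concludes. Complete proofs are in the Supplementary Material that follows.

## 2. Testing the homogeneity of several covariance matrices

### 2.1 The test statistic

Fix $K\ge2$. Group $k$ consists of $p$-vectors $x_{ki}=(x_{k1i},\ldots,x_{kpi})^T$, $i\le n_k$, with covariance matrix $\Sigma_k$ and sample mean $\bar x_k$. Put $n=\sum_k n_k$ and
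$$S_k=(s_{k\ell\ell'})=\frac1{n_k-1}\sum_i(x_{ki}-\bar x_k)(x_{ki}-\bar x_k)^T,\qquad S=\frac1{n-K}\sum_k(n_k-1)S_k .$$
The null hypothesis is $H_{0K}:\Sigma_1=\cdots=\Sigma_K=\Sigma$, with $\Sigma\neq0$.

Let $\omega_{kk'}=\omega_{k'k}\ge0$ be nonrandom weights with $\omega_{kk}=0$ and $\sum_{k<k'}\omega_{kk'}=1$. For $K_0>0$ and thresholds $s(n_k,n_{k'},p)$, the statistic is $T_K=T_{K1}+T_{K2}$, where
$$T_{K1}=\sum_{k<k'}\omega_{kk'}\mathrm{tr}[(S_k-S_{k'})^2],\qquad T_{K2}=K_0\max_{k<k'}I\Big\{\max_{\ell\le\ell'}\delta_{kk'\ell\ell'}>s(n_k,n_{k'},p)\Big\},$$
$$\delta_{kk'\ell\ell'}=\frac{(s_{k\ell\ell'}-s_{k'\ell\ell'})^2}{\hat\theta_{k\ell\ell'}/n_k+\hat\theta_{k'\ell\ell'}/n_{k'}},\qquad
\hat\theta_{k\ell\ell'}=\frac1{n_k}\sum_i\{(x_{k\ell i}-\bar x_{k\ell})(x_{k\ell' i}-\bar x_{k\ell'})-s_{k\ell\ell'}\}^2 .$$

### 2.2 Limiting distributions

The basic assumptions are the following.

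**(A1)** $x_{ki}=\boldsymbol\mu_k+\Gamma_kw_{ki}$, where $\Gamma_k\Gamma_k^T=\Sigma_k$. All components $w_{k\ell i}$ are independent, with mean zero, variance one and fourth moment $3+\beta_k$, where $\beta_k$ is bounded.

**(A2)** $n_k\to\infty$ and $p/n_k\to c_k\in(0,\infty)$.

**(A3)** $\mathrm{tr}\Sigma^4/(\mathrm{tr}\Sigma^2)^2\to0$.

The next assumption is used only for the population centering, and the last only for $T_{K2}$.

**(A4)** With $\xi_{k\ell i}=(\mathrm{tr}\Sigma^2)^{-1/2}(\Gamma_k^T\Gamma_k)_{\ell\ell}(w_{k\ell i}^2-1)$, for every $\eta>0$,
$$n^{-1}\sum_{k,\ell,i}\mathrm E\big[\xi_{k\ell i}^2I\{|\xi_{k\ell i}|>\eta\sqrt n\}\big]\to0 .$$

**(A5)** Observations within a group are identically distributed. For some positive constants $\epsilon,c,C$, the standardized coordinates $z_{k\ell}=(x_{k\ell1}-\mathrm Ex_{k\ell1})/\Sigma_{\ell\ell}^{1/2}$ satisfy $\mathrm E|z_{k\ell}|^{8+\epsilon}\le C$ and $\mathrm{Var}(z_{k\ell}z_{k\ell'})\ge c$ for all $k,\ell,\ell'$.

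Under (A2), condition (C2\*) of Cai, Liu and Xia (2013), which concerns i.i.d. samples, implies (A5).

Let $d_k=\sum_{k'}\omega_{kk'}$, and let $L=\mathrm{diag}(d_k)-(\omega_{kk'})$ be the Laplacian matrix of the weights. Define
$$\hat\mu_{K1}=\sum_kd_k\alpha_k(\mathrm{tr}S_k)^2,\qquad \alpha_k=\frac{n_k^2-n_k-1}{n_k(n_k-1)^2},$$
$$\mu_K=\sum_k\frac{d_k}{(n_k-1)^2}\Big\{(n_k+1)\mathrm{tr}\Sigma^2+\beta_kn_k\sum_\ell(\Gamma_k^T\Gamma_k)_{\ell\ell}^2\Big\},$$
$$\hat\mu_K=\sum_kd_k\Big\{\frac{\sum_i(|x_{ki}-\bar x_k|^2-\mathrm{tr}S_k)^2}{(n_k-2)^2}-\frac{n_k}{(n_k+2)^2}\Big[\mathrm{tr}S_k^2-\frac{(\mathrm{tr}S_k)^2}{n_k-2}\Big]\Big\},$$
$$\sigma_K^2=4(\mathrm{tr}\Sigma^2)^2\sum_{k,k'}\frac{L_{kk'}^2}{(n_k-1)(n_{k'}-1)} .$$
Define $\hat\sigma_K^2$ in the same way, with $\mathrm{tr}S^2-(\mathrm{tr}S)^2/(n-K)$ in place of $\mathrm{tr}\Sigma^2$.

These are the quantities of Zheng et al. (2020), with terms collected by group. Expanding $L_{kk}^2=d_k^2$ gives their four sums for $\sigma_K^2$. Their $\mu_K$ has $\Sigma_{\ell\ell}$ in place of $(\Gamma_k^T\Gamma_k)_{\ell\ell}$, which corresponds to $\Gamma_k=\Sigma^{1/2}$. The form above covers every $\Gamma_k$.

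**Theorem 1.** *Assume $H_{0K}$ and (A1)–(A3).*

*(i) We have $\hat\sigma_K^{-1}(T_{K1}-\hat\mu_{K1}-\hat\mu_K)\xrightarrow{d}N(0,1)$.*

*(ii) If (A4) holds, then $\sigma_K^{-1}(T_{K1}-\hat\mu_{K1}-\mu_K)\xrightarrow{d}N(0,1)$.*

*(iii) If (A5) holds and $s(n_k,n_{k'},p)\ge4\log p$ for all $k<k'$, then $P(T_{K2}=0)\to1$. Hence (i) and (ii) also hold with $T_K$ in place of $T_{K1}$.*

**Remark 1.** Assumption (A3) is equivalent to $\lambda_{\max}(\Sigma)^2=o(\mathrm{tr}\Sigma^2)$. It covers bounded spectra with $\mathrm{tr}\Sigma^2\to\infty$, and it permits unbounded eigenvalues. Since $\sum_\ell(\Gamma_k^T\Gamma_k)_{\ell\ell}^2\le\mathrm{tr}\Sigma^2$, assumption (A4) holds whenever the $w_{k\ell i}^4$ are uniformly integrable. In particular, it holds when the components in each group have one fixed law.

### 2.3 Why the corrections are needed

The printed theorem omits (A4). In place of (A3), it assumes that $\lambda_{\max}(\Sigma)$ is bounded or that $\mathrm{tr}\Sigma^q=O(p^q)$ for $q\le4$. Any sequence $\Sigma$ can be rescaled to meet this condition, and rescaling does not change the standardized statistics.

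**Proposition 1.** *Assume $H_{0K}$, (A1) and (A2).*

*(i) If the $w_{k\ell i}$ are standard normal, then each of the limits in Theorem 1(i) and (ii) holds if and only if (A3) holds.*

*(ii) There are populations with $K=2$ and $\Gamma_1=\Gamma_2=I$ for which the statistic in Theorem 1(ii) converges in distribution to $N(-1/2,1)$.*

For example, Gaussian data with $\Sigma=\mathrm{diag}(p,1,\ldots,1)$ satisfy the printed hypotheses and violate (A3). The proof that $P(T_{K2}=0)\to1$ does not use (A3), so all four printed limits fail in this example.

## 3. Concluding remarks

Under (A1), (A2) and the null hypothesis, the studentized Frobenius statistic differs by $o_P(1)$ from one degenerate U-statistic, whose coefficients carry all the group structure. The estimated centering cancels the random equal-index terms themselves, whereas the population centering cancels only their mean. This is why (A4) appears in Theorem 1(ii) but not in Theorem 1(i). We have not considered limits under alternatives.

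## Supplementary Material

### S1. Notation and elementary bounds

Translate and rescale so that $\boldsymbol\mu_k=0$ and $\mathrm{tr}\Sigma^2=1$. Put $t=\mathrm{tr}\Sigma\le\sqrt p$ and $\rho=\mathrm{tr}\Sigma^4\le1$. Then (A3) says that $\rho\to0$. Constants $C$ do not depend on $n$ or on any index.

Write $\langle A,B\rangle=\mathrm{tr}(A^TB)$, with norm $\|\cdot\|$. Let $G^\circ$ be $G$ with its diagonal set to zero. For symmetric $B$, define the seminorm
$$\|B\|_\Sigma=\{\mathrm{tr}(B\Sigma B\Sigma)\}^{1/2}=\|\Gamma_k^TB\Gamma_k\|\quad\text{for every }k .$$
Number all observations $x_1,\ldots,x_n$, and let $I_k$ be the index set of group $k$. Put
$$Y_i=x_ix_i^T-\Sigma,\qquad q_i=\mathrm{tr}Y_i=|x_i|^2-t,\qquad v_k=\frac1{n_k}\sum_{i\in I_k}q_i^2 .$$

**Lemma 1.** *For $i\in I_k$ and nonrandom symmetric $G$,*
$$\mathrm{Var}(w_i^TGw_i)=2\|G\|^2+\beta_k\sum_\ell G_{\ell\ell}^2,\qquad \mathrm E(w_i^TG^\circ w_i)^4\le C\|G^\circ\|^4 .$$

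*Proof.* Drop the index $i$. The variables $w_\ell^2-1$ and $w_\ell w_{\ell'}$, $\ell'<\ell$, are orthogonal, which gives the identity. For martingale differences $e_j$, the inequality of Burkholder (1973) followed by Minkowski's gives $\{\mathrm E(\sum e_j)^4\}^{1/2}\le C\sum(\mathrm Ee_j^4)^{1/2}$. Apply this to the outer and then the inner sum in $w^TG^\circ w=2\sum_\ell w_\ell\sum_{\ell'<\ell}G_{\ell\ell'}w_{\ell'}$. ∎

Taking $G=\Gamma_k^TB\Gamma_k$ gives
$$\mathrm E\langle Y_i,B\rangle^2\le C\|B\|_\Sigma^2;\qquad\text{in particular,}\quad \mathrm Eq_i^2\le C,\quad \mathrm E\langle Y_i,\Sigma\rangle^2\le C\rho. \tag{1}$$
Now $\|x_ix_i^T\|_\Sigma=x_i^T\Sigma x_i=1+\langle Y_i,\Sigma\rangle$ and $\|\Sigma\|_\Sigma=\sqrt\rho$. By the triangle inequality, $\mathrm E(\|Y_i\|_\Sigma-1)^2\le C\rho$. Hence
$$\mathrm E\big|\|Y_i\|_\Sigma^2-1\big|\le C\sqrt\rho,\qquad \mathrm E\|Y_i\|_\Sigma^2\le C. \tag{2}$$

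We also use the following rule. Suppose that each term of a sum over distinct indices $i_1,\ldots,i_r$ is a function of $x_{i_1},\ldots,x_{i_r}$ with mean zero in each argument, given the others. Terms with different index sets are then orthogonal. If every term has second moment at most $a^2$, then
$$\text{the sum has second moment at most }r!\,n^ra^2. \tag{3}$$

### S2. The central limit step

For $i\in I_k$ and $j\in I_{k'}$, put $b_{ij}=2L_{kk'}/(\sigma_Kn_kn_{k'})$, and define
$$W=\sum_{i<j}b_{ij}\langle Y_i,Y_j\rangle .$$
Since $|L_{kk'}|\le1$ and $\mathrm{tr}L=2$, we have $\sigma_K\asymp1/n$. The definition of $\sigma_K$ then gives
$$\max_{i,j}|b_{ij}|\le C/n,\qquad 2\sum_{i<j}b_{ij}^2\to1 .$$
By (1)–(3), $\mathrm EW^2\le C$.

**Lemma 2.** *If $\rho\to0$, then $W\xrightarrow{d}N(0,1)$.*

*Proof.* We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). It gives $\sum_jD_j\xrightarrow{d}N(0,1)$ for a square-integrable martingale difference array such that $\sum_j\mathrm E(D_j^2\mid\mathcal F_{j-1})\to1$ and $\sum_j\mathrm E(D_j^4\mid\mathcal F_{j-1})\to0$ in probability. Take $\mathcal F_j=\sigma(w_1,\ldots,w_j)$.

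For $j\in I_k$, let $G_j=\Gamma_k^T(\sum_{i<j}b_{ij}Y_i)\Gamma_k$ and $a_j=\sum_{i<j}b_{ij}^2\le C/n$. Then $G_j$ is $\mathcal F_{j-1}$-measurable, and
$$W=\sum_j(w_j^TG_jw_j-\mathrm{tr}G_j).$$

Let $\gamma_\ell$ be the $\ell$th column of $\Gamma_k$. Then $(G_j)_{\ell\ell}=\sum_{i<j}b_{ij}\langle Y_i,\gamma_\ell\gamma_\ell^T\rangle$, so (1) gives
$$\mathrm E\|G_j-G_j^\circ\|^2\le\frac Cn\sum_\ell(\gamma_\ell^T\Sigma\gamma_\ell)^2\le\frac Cn\|\Gamma_k^T\Sigma\Gamma_k\|^2=\frac{C\rho}n. \tag{4}$$
Put $D_j=w_j^TG_j^\circ w_j$. Lemma 1 and the orthogonality of martingale differences give $\mathrm E(W-\sum_jD_j)^2\le C\rho\to0$.

Next,
$$\|G_j\|^2=\sum_{i<j}b_{ij}^2\|Y_i\|_\Sigma^2+2\sum_{h<i<j}b_{hj}b_{ij}\langle Y_h,\Sigma Y_i\Sigma\rangle .$$
By (2), the first sum is within $C\sqrt\rho/n$ of $a_j$ in $L^1$. We have $\|\Sigma Y_i\Sigma\|_\Sigma^2\le\lambda_{\max}(\Sigma)^4\|Y_i\|_\Sigma^2\le\rho\|Y_i\|_\Sigma^2$, so by (1)–(3) the second sum has second moment at most $C\rho/n^2$. Together with (4), this yields
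$$\mathrm E\sum_j\big|\|G_j^\circ\|^2-a_j\big|\le C\sqrt\rho\to0 .$$
Thus $2\sum_j\|G_j^\circ\|^2\to1$ and $\max_j\|G_j^\circ\|^2\to0$ in probability. By Lemma 1, $\mathrm E(D_j^2\mid\mathcal F_{j-1})=2\|G_j^\circ\|^2$ and $\mathrm E(D_j^4\mid\mathcal F_{j-1})\le C\|G_j^\circ\|^4$. Both hypotheses follow. ∎

### S3. Expansion of the statistic

This section uses only (A1) and (A2). Write
$$\Delta_k=S_k-\Sigma=\bar Y_k-R_k,\qquad \bar Y_k=\frac1{n_k}\sum_{i\in I_k}Y_i,\qquad R_k=\frac1{n_k(n_k-1)}\sum_{i,j\in I_k,\ i\ne j}x_ix_j^T .$$
Let $U_{kk'}=(n_kn_{k'})^{-1}\sum\langle Y_i,Y_j\rangle$, summed over $i\in I_k$ and $j\in I_{k'}$ with $i\ne j$. By (1)–(3), $U_{kk'}=O_P(1/n)$.

**Lemma 3.** *For all $k,k'$,*
$$\langle\Delta_k,\Delta_{k'}\rangle=U_{kk'}+I\{k=k'\}\Big\{\alpha_k(\mathrm{tr}S_k)^2+\frac{v_k-1}{n_k}\Big\}+O_P(n^{-3/2}).$$

*Proof.* Put $m=n_k$, and let $i,j$ range over $I_k$. Put $\bar q=m^{-1}\sum_iq_i=O_P(n^{-1/2})$ and $y_i=\sum_{j\ne i}x_j$. Then $\mathrm E(x_i^Ty_i)^2=m-1$ and $\mathrm E(x_i^T\Sigma y_i)^2=(m-1)\rho$. By (3),
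$$\mathrm{tr}R_k=O_P(1/n),\qquad\text{so}\qquad \mathrm{tr}S_k=t+\bar q+O_P(1/n). \tag{5}$$

*Mixed terms.* Up to a factor of order $n^{-3}$, $\langle\bar Y_{k'},R_k\rangle$ is the sum of $x_i^TY_hx_j$ over $h\in I_{k'}$ and $i\ne j$. A term with three distinct indices has second moment $\mathrm E\|Y_h\|_\Sigma^2\le C$, so these terms total $O_P(n^{3/2})$ by (3). The other terms occur only if $k=k'$, and they total
$$2\sum_ix_i^TY_iy_i=2tm(m-1)\mathrm{tr}R_k+2\sum_i(q_i\,x_i^Ty_i-x_i^T\Sigma y_i).$$
This is $O_P(n^{3/2})$ by (5) and the Cauchy–Schwarz inequality. Thus $\langle\bar Y_{k'},R_k\rangle=O_P(n^{-3/2})$.

For $k\ne k'$, rule (3) with $r=4$ gives $\langle R_k,R_{k'}\rangle=O_P(n^{-2})$. Since $\langle\bar Y_k,\bar Y_{k'}\rangle=U_{kk'}$, this settles the case $k\neq k'$.

*The two squares.* From $\|Y_i\|^2=(t+q_i)^2-1-2\langle Y_i,\Sigma\rangle$ and (1),
$$\|\bar Y_k\|^2=U_{kk}+\frac{t^2+2t\bar q+v_k-1}m+O_P(n^{-3/2}). \tag{6}$$
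In particular, $\|\Sigma+\bar Y_k\|=O_P(1)$. Now use the identity
$$(m-1)R_k=m\bar x_k\bar x_k^T-(\Sigma+\bar Y_k).$$
Taking traces gives $m|\bar x_k|^2=t+O_P(1)$. Taking norms then gives $(m-1)\|R_k\|=t+O_P(1)$. Hence
$$|\bar x_k|^2=O_P(n^{-1/2}),\qquad \|R_k\|^2=t^2/m^2+O_P(n^{-3/2}). \tag{7}$$
Finally, $\alpha_k=m^{-1}+m^{-2}+O(m^{-3})$, so (5) gives
$$\alpha_k(\mathrm{tr}S_k)^2=\frac{t^2+2t\bar q}m+\frac{t^2}{m^2}+O_P(n^{-3/2}).$$
Comparing this with (6) and (7) proves the case $k=k'$. ∎

Since $T_{K1}=\sum_{k,k'}L_{kk'}\langle\Delta_k,\Delta_{k'}\rangle$ and $\sum_{k,k'}L_{kk'}U_{kk'}=\sigma_KW$, Lemma 3 gives
$$T_{K1}-\hat\mu_{K1}=\sigma_KW+\sum_kd_k\frac{v_k-1}{n_k}+O_P(n^{-3/2}). \tag{8}$$

### S4. Proof of Theorem 1

**Part (i).** By (5), $(\mathrm{tr}S_k)^2$ and $(\mathrm{tr}S)^2$ both equal $t^2+O_P(1)$. Lemma 3 therefore gives
$$\langle\Delta_k,\Delta_{k'}\rangle=I\{k=k'\}\,\frac{t^2}{n_k-1}+o_P(1).$$
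Also, $|\langle\Delta_k,\Sigma\rangle|\le|\langle\bar Y_k,\Sigma\rangle|+\|R_k\|=o_P(1)$ by (1) and (7). Expanding the squared norms of $S_k=\Sigma+\Delta_k$ and $S=\Sigma+\sum_k(n_k-1)\Delta_k/(n-K)$, we obtain
$$\mathrm{tr}S_k^2-\frac{(\mathrm{tr}S_k)^2}{n_k-2}\xrightarrow{P}1,\qquad \mathrm{tr}S^2-\frac{(\mathrm{tr}S)^2}{n-K}\xrightarrow{P}1. \tag{9}$$
In particular, $\hat\sigma_K/\sigma_K\to1$ in probability.

For $i\in I_k$, write $|x_i-\bar x_k|^2-\mathrm{tr}S_k=q_i+r_i$. With $y_i$ as in Lemma 3,
$$r_i=-\frac{2(t+q_i+x_i^Ty_i)}{n_k}+|\bar x_k|^2+(t-\mathrm{tr}S_k).$$
The first term has second moment $O(1/n)$. The other two do not depend on $i$, and are $O_P(n^{-1/2})$ by (7) and (5). Hence $n_k^{-1}\sum_ir_i^2=o_P(1)$. Since $v_k=O_P(1)$, it follows that $n_k^{-1}\sum_i(q_i+r_i)^2=v_k+o_P(1)$. With (9), this gives
$$\hat\mu_K=\sum_kd_k\frac{v_k-1}{n_k}+o_P(1/n).$$
By (8), the statistic in (i) is $W+o_P(1)$, and Lemma 2 applies.

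**Part (ii).** Put $M=\Gamma_k^T\Gamma_k$, so that $\|M\|=1$. Lemma 1 gives $\mathrm Ev_k=2+\beta_k\sum_\ell M_{\ell\ell}^2$, and hence
$$\mu_K=\sum_kd_k\frac{\mathrm Ev_k-1}{n_k}+O(n^{-2}).$$
By (8), the statistic in (ii) is $W+o_P(1)$ once we prove the weak law $v_k-\mathrm Ev_k=o_P(1)$.

We have $q_i=w_i^TM^\circ w_i+\sum_\ell\xi_{k\ell i}$, where $\sum_\ell\mathrm E\xi_{k\ell i}^2\le C$. Define $q_i'$ by replacing each $\xi$ with the centered version of $\xi I\{|\xi|\le\eta\sqrt n\}$, and put $v_k'=n_k^{-1}\sum_iq_i'^2$.

By (A4), $n_k^{-1}\sum_i\mathrm E(q_i-q_i')^2\to0$, so $\mathrm E|v_k-v_k'|\to0$ by the Cauchy–Schwarz inequality. Lemma 1 and the independence of the $\xi$'s give $\mathrm Eq_i'^4\le C(1+\eta^2n)$, so $\mathrm{Var}(v_k')\le C(1/n+\eta^2)$. Thus $\limsup\mathrm E|v_k-\mathrm Ev_k|\le C\eta$. Let $\eta\downarrow0$ and apply Lemma 2.

**Part (iii).** Rescaling coordinates does not change $\delta_{kk'\ell\ell'}$, so in this part we normalize by $\Sigma_{\ell\ell}=1$ instead. All estimates below are uniform in $k,k',\ell,\ell'$.

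Choose $a\in(0,1/10]$ with $(8+\epsilon)(1/4-a)>2$. Replace by zero every coordinate exceeding $n^{1/4-a}$ in absolute value. By (A5) and Markov's inequality, with probability tending to one this changes no data. It changes the expectation of any monomial of degree at most four by $O(n^{-1+4a})=O(n^{-1/2-a})$.

Bernstein's inequality states that the mean of $m$ independent centered variables, bounded by $A$ and with variances at most $V$, exceeds $u$ in absolute value with probability at most $2\exp\{-mu^2/(2V+2Au/3)\}$. Apply it in each group to the truncated monomials of degree at most four in two coordinates, with $u=n^{-a}$ and $A=2n^{1-4a}$. Apply it also to single coordinates, with $u=n^{-1/3}$ and $A=2n^{1/4}$. Each of the $O(p^2)$ exceptional events has probability at most $2\exp(-n^{3a}/C)$.

Let $\bar\zeta_k$ be the group mean of the truncated products $x_{k\ell i}x_{k\ell'i}$, minus its expectation. Both $\hat\theta_{k\ell\ell'}$ and $s_{k\ell\ell'}$ are polynomials in the sample moments just bounded. Hence, with probability tending to one, simultaneously for all indices,
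$$\hat\theta_{k\ell\ell'}=n_k\mathrm{Var}(\bar\zeta_k)+O(n^{-a}),\qquad s_{k\ell\ell'}=\Sigma_{\ell\ell'}+\bar\zeta_k+O(n^{-1/2-a}).$$
By (A5), $n_k\mathrm{Var}(\bar\zeta_k)\ge c/2$ for large $n$. Let $Z$ be $\bar\zeta_k-\bar\zeta_{k'}$ divided by its standard deviation. On the event above, $\delta_{kk'\ell\ell'}^{1/2}\le(1+Cn^{-a})|Z|+Cn^{-a}$. For large $n$, therefore, $\delta_{kk'\ell\ell'}>4\log p$ forces
$$|Z|>y:=2\sqrt{\log p}-1/\log p .$$

To bound this tail we use Cramér's exponential tilting. The variable $Z$ has variance one and is a sum of independent centered terms bounded by $Cn^{-2a}$. Put $\psi(u)=\log\mathrm Ee^{uZ}$. For $0\le u\le y$, tilting by $e^{uZ-\psi(u)}$ preserves independence. It multiplies the law of each term by a density $1+O(yn^{-2a})$, and so changes its variance by a factor of the same form. Thus $\psi''(u)=1+O(yn^{-2a})$, which gives $\psi'(y)=y+o(1)$ and $\psi(y)=y^2/2+o(1)$.

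Under the law tilted at $u=y$, with expectation $\mathrm E_y$, Lindeberg's theorem gives $Z-y\xrightarrow{d}N(0,1)$ along any sequence of indices. Since $y\to\infty$, we have uniformly
$$P(Z>y)=e^{\psi(y)-y^2}\,\mathrm E_y\big[e^{-y(Z-y)}I\{Z>y\}\big]=o(e^{-y^2/2})=o(p^{-2}).$$
The same holds for $-Z$. A union bound over the $O(p^2)$ indices gives $P(T_{K2}\neq0)\to0$. ∎

### S5. Proof of Proposition 1

**Part (i).** Gaussian components satisfy (A4), so sufficiency is Theorem 1. For necessity we use skewness, as Zhang, Wang and Zhu (2022) do for chi-square mixtures.

Section S4 shows, without using (A3), that both statistics equal $W+o_P(1)$. Suppose that $W\xrightarrow{d}N(0,1)$. A polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathrm Ef^4\le3^8(\mathrm Ef^2)^2$ (Janson, 1997, Theorem 5.10). Hence $W$ and $\langle Y_1,Y_2\rangle$ have bounded fourth moments, and $\mathrm EW^3\to0$.

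The $Y_i$ are now i.i.d. Let $\mathcal C$ be their covariance operator. In the expansion of $\mathrm EW^3$, a term vanishes if some index occurs only once. Therefore
$$\mathrm EW^3=\mathrm E\langle Y_1,Y_2\rangle^3\sum_{i<j}b_{ij}^3+\mathrm{tr}(\mathcal C^3)\sum_{h,i,j\text{ distinct}}b_{hi}b_{ij}b_{jh}.$$
The first term is $O(1/n)$. The last sum is $\mathrm{tr}\,\mathbf b^3+O(1/n)$, where $\mathbf b=(b_{ij})$. Like $L$, this matrix is positive semidefinite with rank at most $K$. Since $\mathrm{tr}\,\mathbf b^2\to1$, we have $\mathrm{tr}\,\mathbf b^3\ge K^{-3/2}+o(1)$. It follows that $\mathrm{tr}(\mathcal C^3)\to0$.

Let $u$ be a leading unit eigenvector of $\Sigma$. The largest eigenvalue of $\mathcal C$ is at least $\mathrm{Var}\langle Y_1,uu^T\rangle=2\lambda_{\max}(\Sigma)^2\ge2\rho$. Thus $\rho\to0$.

**Part (ii).** Take independent variables $\zeta_{\ell i}$, equal to $2^\ell$ with probability $(1+4^\ell)^{-1}$ and to $-2^{-\ell}$ otherwise. They have mean zero and variance one, and $\mathrm E|\zeta_{\ell i}|\le2^{1-\ell}$. Let the $\ell$th component of $w_i$ be $(1+\zeta_{\ell i})^{1/2}$ times an independent symmetric sign. Then (A1) holds with $\beta_k=-1$, and $\Sigma=I$ satisfies (A3).

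After the normalization of Section S1, $q_i=p^{-1/2}\sum_\ell\zeta_{\ell i}$, so $\mathrm Ev_k=1$. The part of $q_i$ with $\ell\le\sqrt p$ has second moment at most $p^{-1/2}$. For the rest,
$$\mathrm E\sum_i\sum_{\ell>\sqrt p}|\zeta_{\ell i}|\le Cn2^{-\sqrt p}\to0 .$$
Hence $v_k\to0$ in probability. By (8) and the expression for $\mu_K$ in Section S4, the statistic equals
$$W-\sigma_2^{-1}(n_1^{-1}+n_2^{-1})+o_P(1)=W-\tfrac12+o_P(1).$$
Lemma 2 completes the proof. ∎
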